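\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{AsE}{Assumption E}
\newtheorem*{AsER}{Assumption ER}
\newtheorem*{AsP}{Assumption P}
\newtheorem*{AsR}{Assumption R}
\newtheorem*{AsT}{Assumption T}
\newtheorem*{AsV}{Assumption V}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\Pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Binary Games with Correlated Types and Multiple Equilibria]{Identification of Binary Games with\\ Correlated Types and Multiple Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

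\begin{abstract}
Liu, Vuong and Xu (2017) identify binary games with correlated private types nonparametrically when a single equilibrium is played, that equilibrium is monotone, and rank conditions hold. We remove these three requirements for full identification, under regularity conditions on the payoffs and on the tails of the type distribution. First, suppose only that observed actions survive four rounds of elimination of dominated actions, as they do under any mixture of Bayesian Nash equilibria. Then payoffs and marginal type distributions are identified up to location and scale if and only if all but countably many types of each player lack a dominant action at some covariate value. Three rounds are not enough. Second, under equilibrium or rationalizable play, the joint distribution of types is also identified if its density is real analytic, but need not be if it is only smooth. Third, when covariates vary little, multiple equilibria can conceal even the sign of the strategic effects.

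\medskip
\noindent\textbf{Keywords:} Identification, Discrete Game, Correlated Types, Multiple Equilibria, Rationalizability

\noindent\textbf{JEL:} C14, C35, C57, and C72
\end{abstract}

\maketitle

\section{Introduction}

Binary games of incomplete information are used to study social interactions \citep{BD}, coordination among firms \citep{Sweeting} and market entry \citep{Grieco}. In such applications the players' private information is often correlated, and the game often has several equilibria. Either feature makes actions dependent given the covariates, so the two are hard to separate. This paper identifies the game when both are present, without a functional form for the payoffs, the type distribution or the equilibrium selection.

Our starting point is \citet{LVX}, hereafter LVX. They assume that types are independent of the covariates, that each player has her own payoff shifters, and that one monotone pure strategy Bayesian Nash equilibrium (BNE) is played at each covariate value. Joint choice probabilities then trace out the copula of the types, and the derivatives of the copula are the beliefs of the marginal types. Under support and rank conditions, their Proposition 6 recovers payoffs and quantile functions up to one location and one scale per player. The first step of this argument fails when the data mix several equilibria. For that case, their Section 5.3 calls on an extra instrument that can make the selection degenerate.

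Other results that allow for multiplicity restrict either the dependence of types or the form of payoffs. \citet{dPT12} identify the signs of strategic effects with independent types. \citet{Xiao} and \citet{AM} separate equilibria by finite mixture methods, which use conditional independence of the types. With correlated types, \citet{WX} treat linear index payoffs, \citet{Xu} and \citet{Grieco} treat normal models, and \citet{MR} allow unknown information structures with parametric payoffs. \citet{dPT20} test for multiplicity under correlation but do not identify the game. \citet{LT} are nonparametric, but use independent types and a regressor that enters payoffs additively. \citet{Xie} relaxes equilibrium by making beliefs unknown functions of the observed state. See \citet{AL} for a survey. To our knowledge, no earlier result identifies the payoffs of the LVX model under an unknown mixture of equilibria.

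We make three contributions. First, we give a necessary and sufficient condition for identification of the payoffs and marginal distributions (Proposition \ref{p:main}, the main result). Call a type strategic if it has no dominant action at some covariate value. The condition is that each player has at most countably many other types. It holds whenever the LVX theorem recovers the whole marginal distributions. We need no rank condition, no additive regressor and no instrument for selection. We do not need equilibrium either: it suffices that players are level-$4$ rational in the sense of \citet{AT}. The number four cannot be lowered (Proposition \ref{p:three}).

The proof begins by sending the rivals' payoffs to infinity, as in \citet{Tamer}. Without an additive regressor, this identifies payoffs only up to an increasing transformation. The new step is an expansion of the choice probabilities near that limit which is valid for all level-$4$ behavior. It forces certain chords of the unknown transformation to be tangent at both ends, and we show that the transformation must then be affine. In complete information games, \citet{KS} also use limiting derivatives of choice probabilities, in order to identify correlation parameters.

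Second, under rationalizable play we identify the joint distribution of types when its density is real analytic (Proposition \ref{p:joint}). Following an idea that \citet{Xu} uses in a parametric model, we find covariate values at which the game has only one solution. Infinite differentiability cannot replace analyticity.

Third, we determine what the single equilibrium assumption buys. The LVX theorem also recovers part of the structure when the covariates vary little. This local statement does not survive multiplicity, because the sign of the strategic effects can then be unidentified (Proposition \ref{p:local}).

Our results use regularity conditions that LVX do not impose. Types have support $\R^I$ and well-behaved tails, payoffs are continuous with bounded strategic effects, and the covariates have a path-connected product support. The tail condition holds for all finite mixtures of nondegenerate normal distributions. In the single equilibrium model with full support, we remove the rank conditions without it (Proposition \ref{p:single}).

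Section 2 presents the model. Section 3 derives restrictions on choice probabilities, and Section 4 uses them for identification. Section 5 discusses limited variation, the single equilibrium case and other covariates. Section 6 concludes. Proofs are in the appendices.

\section{Model and Iterated Dominance}

There are $I\ge2$ players. Everyone, including the researcher, observes a state $X$. Player $i$ also observes her type $U_i\in\R$ and chooses $Y_i\in\{0,1\}$. Action $0$ pays zero and action $1$ pays $\pi_i(Y_{-i},X)-U_i$. The distribution $F$ of $U=(U_1,\dots,U_I)$ is common knowledge, and its univariate and bivariate margins are $F_i$ and $F_{ij}$. A structure is $S=[\pi;F]$. The data are the distribution of $X$ and the conditional distribution $F_{Y|X}$. The first two assumptions are those of LVX.

\begin{AsE}[Exogeneity]
$U$ is independent of $X$.
\end{AsE}

\begin{AsER}[Exclusion Restriction]
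$X=(X_1,\dots,X_I)$, and $\pi_i$ depends on $X$ only through the subvector $X_i$.
\end{AsER}

Define the \emph{zone} of player $i$ at $x_i$ by
\[
Z_i(x_i)=\Big[\min_{a}\pi_i(a,x_i),\ \max_a\pi_i(a,x_i)\Big],\qquad a\in\{0,1\}^{I-1}.
\]
Its interior is the set of types with no weakly dominant action.

\begin{AsP}[Payoffs and Shifters]
The support of $X$ is a product $\cX_1\times\dots\times\cX_I$ of path-connected sets. Each $\pi_i(a,\cdot)$ is continuous on $\cX_i$. The lengths of the zones are bounded by some unknown constant $D\ge1$.
\end{AsP}

We say that payoffs have \emph{full range} if every $\pi_i(a,\cdot)$ is unbounded above and below. Let $B_j(w|v)=\Pr(U_{-j}\le w\mid U_j=v)$.

\begin{AsR}[Regular Density]
$U$ has a density on $\R^I$. This density and all the marginal densities obtained from it by integration are positive and continuous, and the univariate ones, $f_i$, are bounded. Each derivative $\partial_vB_j(w|v)$ exists and is continuous on $[-\infty,\infty]^{I-1}\times\R$.
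\end{AsR}

Conditional distributions are always computed from these densities. By Scheff\'e's lemma they are continuous, in total variation, in the conditioning value. Let $f_{i|j}(u|v)$ be the density of $U_i$ at $u$ given $U_j=v$, and put
\[
H^-_{ij}(u,v)=\Pr(U_j\le v\mid U_i=u),\qquad H^+_{ij}=1-H^-_{ij}.
\]
By Dini's theorem, $H_{ij}^\pm(u,v)\to0$ as $v\to\pm\infty$, uniformly for $u$ in compact sets.

\begin{AsT}[Tails]
For every compact interval $K$ and all $i\ne j$, as $v\to\pm\infty$:
\begin{itemize}
\item[(i)] $\partial_vB_j(w|v)\to0$ uniformly over $w\in(K\cup\{+\infty\})^{I-1}$;
\item[(ii)] $\sup_{u\in K}f_{i|j}(u|v)$ stays bounded;
\item[(iii)] $\|\nabla\log H^\pm_{ij}(u,v)\|=o\big(|\log H^\pm_{ij}(u,v)|\big)$ uniformly over $u\in K$.
\end{itemize}
\end{AsT}

Parts (i) and (ii) say that the beliefs of an extreme type about moderate rivals change slowly and do not concentrate. Part (iii) excludes tails that vanish at a doubly exponential rate. None of these conditions limits the strength of the correlation or the number of equilibria.

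\begin{example}\label{e:tails}
Assumptions R and T hold for finite mixtures of nondegenerate normal distributions, for nondegenerate multivariate $t$ distributions, and for independent logistic types. They also hold for any positive $C^1$ density that agrees with one of these outside a bounded set. See Appendix \ref{a:tails}. In particular, we cover the normal game in Example 1 of LVX, which can have several monotone equilibria or none.
\end{example}

Let $\cM$ be the set of structures satisfying assumptions E, ER, P, R and T.

We describe behavior by iterated elimination of dominated actions, following \citet{DFM} and \citet{AT}. Put $R_i^0(x,u)=\{0,1\}$ and $R^k_{-i}(x,U_{-i})=\prod_{j\ne i}R_j^k(x,U_j)$. Define $R_i^{k+1}(x,u)$ by
\begin{equation}\label{eq:R}
\begin{aligned}
1\in R_i^{k+1}(x,u)&\iff \E\Big[\max_{a\in R^k_{-i}(x,U_{-i})}\pi_i(a,x_i)\,\Big|\,U_i=u\Big]-u\ge0,\\
0\in R_i^{k+1}(x,u)&\iff \E\Big[\min_{a\in R^k_{-i}(x,U_{-i})}\pi_i(a,x_i)\,\Big|\,U_i=u\Big]-u\le0.
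\end{aligned}
\end{equation}
We call the two expressions the best-case and worst-case payoffs of type $u$. The sets $R_i^k$ are nonempty and decrease in $k$ to a limit $R_i^\infty$. Round 1 assigns action $1$ to the types below the zone and action $0$ to those above it.

Let $\Gamma^k(x)$ be the set of distributions of $Y$ over all joint distributions of $(Y,U)$ such that $U\sim F$ and $Y_i\in R_i^k(x,U_i)$ almost surely for every $i$. Writing $R^k=\prod_iR_i^k$, we have $\Gamma^k(x)=\sum_A\Pr(R^k(x,U)=A)\,\mathcal P(A)$, where $\mathcal P(A)$ is the simplex of distributions on $A\subseteq\{0,1\}^I$. Hence $\Gamma^k(x)$ is compact and convex.

\begin{definition}
$S$ generates the data at level $k\le\infty$ if $F_{Y|X=x}\in\Gamma^k(x)$ for almost every $x$. Model $\cL_k$ states that some $S\in\cM$ generates the data at level $k$.
\end{definition}

The models are nested: $\cL_\infty\subseteq\dots\subseteq\cL_4\subseteq\cL_3$. In a BNE, if the rivals' actions lie in $R^k_{-i}$, then the expected payoff of action $1$ lies between the worst-case and best-case payoffs. By induction, the outcome of every BNE, pure or mixed and monotone or not, belongs to $\Gamma^\infty(x)$. So does every mixture of such outcomes. Thus $\cL_\infty$ allows any equilibrium selection, with any dependence on $x$.

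\section{Restrictions on Choice Probabilities}

It is convenient to allow the \emph{extended states} $x_l=-\infty$ and $x_l=+\infty$. At these we set $R_l^k\equiv\{0\}$ and $R_l^k\equiv\{1\}$, respectively, for all $k\ge1$. We keep $R_l^0\equiv\{0,1\}$, and we keep \eqref{eq:R} for the players with ordinary states. We write $x_l^n\to\pm\infty$ if both ends of $Z_l(x_l^n)$ tend to $\pm\infty$.

\begin{lemma}\label{l:closed}
Let $S$ satisfy assumptions E, ER, P and R, and let $1\le k\le\infty$. If $x^n\to x$ as extended states, $q^n\in\Gamma^k(x^n)$ and $q^n\to q$, then $q\in\Gamma^k(x)$.
\end{lemma}
\begin{proof} See Appendix \ref{a:closed}. \end{proof}

Fix two players $i\ne j$ and give each remaining player an infinite state. We call this a \emph{pair game} and write $\Gamma^k(x_i,x_j)$ for its outcomes. Let $p_0=p_0(x_i)$ and $p_1=p_1(x_i)$ be the values of $\pi_i$ when $j$ plays $0$ and $1$ and the remaining players take their assigned actions. The next lemma describes the pair game when $j$ rarely plays $1$.

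\begin{lemma}\label{l:tail}
Let $S\in\cM$, fix a pair game, and let $K_0\subseteq\cX_i$ be compact. For $q\in\Gamma^4(x_i,x_j)$, define $v$ by $F_j(v)=q(Y_j=1)$, and put $h=H^-_{ij}(p_0,v)$. As $v\to-\infty$,
\begin{align}
q(Y_i=1)&=F_i(p_0)+f_i(p_0)(p_1-p_0)h+o(h),\label{eq:marg}\\
q(Y_i=Y_j=1)&=F_{ij}(p_0,v)+O(h^{3/2}),\label{eq:joint}
\end{align}
uniformly over $x_i\in K_0$, $x_j\in\cX_j$ and $q$. Moreover, $H^-_{ij}(u,v)=h^{1+o(1)}$ uniformly for $u$ in any compact interval.
\end{lemma}
\begin{proof} See Appendix \ref{a:tail}. \end{proof}

Equations \eqref{eq:marg} and \eqref{eq:joint} are approximate versions of the indifference condition and the copula restriction of LVX. Level-$4$ play need not be unique at any state, but its indeterminacy affects only the remainders.

With infinitely many rounds we also obtain exact uniqueness at some states. Let
\[
e_i(v,u)=\E\Big[\pi_i\big((\ind(U_l\le u_l))_{l\ne i},x_i\big)\,\Big|\,U_i=v\Big]-v
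\]
be the payoff of action $1$ for type $v$ against thresholds $u\in\R^I$. The indifference conditions are
\begin{equation}\label{eq:indiff}
e_i(u_i,u)=0,\qquad i=1,\dots,I.
\end{equation}

\begin{lemma}\label{l:unique}
Given two structures in $\cM$, there is a nonempty open set $O\subset(0,1)^I$ with the following property in each of them. If $t\in O$ and $F_i^{-1}(t_i)\in Z_i(x_i)$ for all $i$, then \eqref{eq:indiff} has exactly one solution $u^*$, and $R_i^\infty(x,v)=\{\ind(v\le u_i^*)\}$ for all $i$ and all $v\ne u_i^*$.
\end{lemma}
\begin{proof} See Appendix \ref{a:unique}. \end{proof}

\section{Nonparametric Identification}

Suppose $S$ generates the data at level $k$. For another structure $\tilde S$ that does so, put
\[
\psi_i=\tilde F_i^{-1}\circ F_i .
\]
This is a $C^1$ bijection of $\R$ with positive derivative. We say that \emph{payoffs and marginals are identified up to location and scale} in $\cL_k$ if, for every such $\tilde S\in\cM$, each $\psi_i$ is affine and $\tilde\pi_i=\psi_i\circ\pi_i$. The \emph{structure} is identified up to location and scale if, in addition, $\tilde F$ is the distribution of $(\psi_i(U_i))_i$.

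For any $C^1$ bijections $\psi_i$ with positive derivatives, let $\psi(S)$ be the structure with payoffs $\psi_i\circ\pi_i$ and types $\psi_i(U_i)$. By the chain rule, $\psi(S)\in\cM$ if $S\in\cM$ and the $\psi_i'$ are bounded away from zero and infinity.

\subsection{Nonidentification of $\cL_3$}

Two rounds of elimination already identify payoffs ordinally.

\begin{lemma}\label{l:ordinal}
Let $S$ and $\tilde S$ satisfy assumptions E, ER, P and R and generate the same data at level $k\ge2$. If the payoffs of $S$ have full range, then $\Gamma^k(x)\cap\tilde\Gamma^k(x)\neq\emptyset$ at every extended state $x$, and $\tilde\pi_i=\psi_i\circ\pi_i$ for every $i$.
\end{lemma}
\begin{proof} See Appendix \ref{a:ordinal}. \end{proof}

Players maximize expected payoffs, so a nonlinear $\psi_i$ generally changes their best responses. Three rounds may fail to reveal this. Let $\Lambda$ be the logistic distribution function.

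\begin{proposition}\label{p:three}
Let $I=2$, $\cX_1=\cX_2=\R$ and $\pi_i(a_j,x_i)=x_i+a_j$, with independent logistic types. There are data, produced by threshold strategies, that this structure generates at level $3$ and for which payoffs and marginals are not identified up to location and scale in $\cL_3$.
\end{proposition}
\begin{proof} See Appendix \ref{a:three}. \end{proof}

\subsection{Identification of $\cL_4$}

Lemma \ref{l:tail} suggests why a fourth round helps. Move $x_i$ slightly, and adjust $x_j$ so that $q(Y_j=1)$ stays fixed. Ignoring remainders, the joint probability in \eqref{eq:joint} changes by $f_i(p_0)h\,dp_0$. By \eqref{eq:marg}, the marginal probability differs from its limit by $f_i(p_0)h\,(p_1-p_0)$. The unknown density and the unknown belief cancel in the ratio of these two quantities. What remains is $dp_0/(p_1-p_0)$, which is a cardinal feature of the payoffs. The next lemma makes this rigorous without differentiating the data or the payoffs.

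\begin{lemma}\label{l:tangent}
Let $S,\tilde S\in\cM$ generate the same data at level $4$, and let the payoffs of $S$ have full range. In every pair game and at every $x_i\in\cX_i$,
\begin{equation}\label{eq:bitangent}
\psi_i(p_1)-\psi_i(p_0)=\psi_i'(p_0)(p_1-p_0)=\psi_i'(p_1)(p_1-p_0).
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{a:tangent}. \end{proof}

Thus the chord of $\psi_i$ between $p_0$ and $p_1$ is tangent at both ends. A nonlinear function can have such a chord, but the chord cannot slide continuously across a nonlinear part.

\begin{lemma}\label{l:slide}
Let $\psi_i\in C^1(\R)$, and let $p_0,p_1:[0,1]\to\R$ be continuous and satisfy \eqref{eq:bitangent} at every point. If $\min\{p_0(1),p_1(1)\}>\max\{p_0(0),p_1(0)\}$, then $\psi_i$ is affine between $p_0(0)$ and $p_1(0)$.
\end{lemma}
\begin{proof} See Appendix \ref{a:slide}. \end{proof}

These lemmas determine exactly which payoffs and marginals are compatible with the data.

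\begin{proposition}\label{p:set}
Let $4\le k\le\infty$, and let $S\in\cM$ generate the data at level $k$.
\begin{itemize}
\item[(i)] Suppose the payoffs have full range. If $\tilde S\in\cM$ generates the data at level $k$, then $\tilde\pi_i=\psi_i\circ\pi_i$ and $\psi_i$ is affine on every zone $Z_i(x_i)$.
\item[(ii)] Conversely, if each $\psi_i$ is a $C^1$ bijection with positive derivative that is affine on every zone of player $i$, then $\psi(S)$ generates the data at level $k$.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix \ref{a:main}. \end{proof}

Call a type of player $i$ \emph{strategic} if it lies in the interior of $Z_i(x_i)$ for some $x_i\in\cX_i$. Let $N_i$ be the closed set of her remaining types.

\begin{AsV}[Variation]
$N_i$ is at most countable for every $i$.
\end{AsV}

Assumption V implies full range. Conversely, if payoffs have full range and $\pi_i(\cdot,x_i)$ is nonconstant at every $x_i$, then $N_i$ is empty, since the midpoint of the zone takes every real value. This is the case in Proposition \ref{p:three}. We can now state the main result.

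\begin{proposition}\label{p:main}
Let $4\le k\le\infty$, and let $S\in\cM$ generate the data at level $k$. Payoffs and marginals are identified up to location and scale in $\cL_k$ if and only if $S$ satisfies assumption V. In particular, under assumption V they are identified from any mixture of Bayesian Nash equilibria.
\end{proposition}
\begin{proof} See Appendix \ref{a:main}. \end{proof}

Within $\cM$, assumption V holds whenever Proposition 6 of LVX identifies every quantile function on all of $(0,1)$. To see this, note that the equilibrium thresholds of player $i$ at $x_i$ lie in $Z_i(x_i)$. The LVX iteration starts from a value of $x_i$ with two distinct thresholds. It adds a new value only if its set of thresholds shares two points with that of an earlier value, or is contained in it. All thresholds reached therefore lie in the closure of one open interval of strategic types. If they fill the line, then $N_i$ is empty.

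\subsection{Identification of $\cL_\infty$}

It remains to recover the dependence among types. Let $C$ and $\tilde C$ be the copulas of $F$ and $\tilde F$.

\begin{proposition}\label{p:joint}
Let $S,\tilde S\in\cM$ generate the same data at level $\infty$, and let $S$ satisfy assumption V. Then $C=\tilde C$ on a nonempty open set. Hence, among structures whose densities are real analytic on $\R^I$, the structure is identified up to location and scale in $\cL_\infty$.
\end{proposition}
\begin{proof} See Appendix \ref{a:joint}. \end{proof}

This covers, for instance, normal mixtures with an unknown finite number of components. Once the structure is known, so is the set of equilibrium outcomes at each state. Selection probabilities are then identified wherever these outcomes are affinely independent.

Some means of extrapolation is needed for the copula, because certain thresholds may never be played.

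\begin{example}
Let $I=2$, $\cX_i=\R$ and $\pi_i=x_i+8a_j$, with independent logistic types. Assumption V holds. Suppose the largest equilibrium is played. Then $u_1^*$ is the largest fixed point of the bounded map $u\mapsto x_1+8\Lambda(x_2+8\Lambda(u))$, so $64\Lambda'(u_1^*)\Lambda'(u_2^*)\le1$. Since $\Lambda'>1/8$ on $[-1,1]$, the point $u^*$ is never in $[-1,1]^2$.

Take a smooth $\chi\not\equiv0$ supported in $(-1,1)$, and let $\tilde F(u)=F(u)+\epsilon\chi(u_1)\chi(u_2)$. For small $\epsilon$, the structure $[\pi;\tilde F]$ is in $\cM$ and has a $C^\infty$ density and logistic margins. The functions $F$ and $\tilde F$ have the same value and gradient at every played $u^*$. So \eqref{eq:indiff} still holds there and the choice probabilities are unchanged. Also $\partial_v\tilde e_i=-1+O(\epsilon)$ uniformly, so $u^*$ is still an equilibrium. The data are the same, but the copulas differ.
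\end{example}

\section{Discussion}

\subsection{Limited Variation}

Assumption V requires extreme payoffs. With a single equilibrium, moderate variation can still identify payoffs and some quantiles, as LVX show. With multiple equilibria this is false.

\begin{proposition}\label{p:local}
Let $I=2$, and let $q$ be a distribution on $\{0,1\}^2$ with full support. There is a neighborhood of $q$ such that every $F_{Y|X}$ with values in it is generated by mixtures of monotone pure strategy BNEs under each of two structures in $\cM$. All strategic effects are strictly positive in the first and strictly negative in the second.
\end{proposition}
\begin{proof} See Appendix \ref{a:local}. \end{proof}

Both structures also satisfy assumption M of LVX, which requires $e_i(v,u)$ to be weakly decreasing in $v$ for all thresholds $u$. The failure is therefore due to the mixing of equilibria.

\subsection{A Single Equilibrium}

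Assumption T serves to control the indeterminacy of play. In the LVX model with full support, the rank conditions can be dropped without it.

\begin{proposition}\label{p:single}
Consider structures that satisfy assumptions E, ER, P and R and generate the data by one monotone pure strategy BNE at each state. Suppose $\E(Y|X)$ has support $[0,1]^I$. If one such structure satisfies assumption V, then it is identified among them up to location and scale.
\end{proposition}
\begin{proof} See Appendix \ref{a:single}. \end{proof}

\subsection{Discrete and Common Covariates}

Lemmas \ref{l:closed} to \ref{l:ordinal} do not use connectedness. If $X_i$ has discrete components, it is thus enough that assumption V hold for the zones of one path component of each $\cX_i$. The proof of Proposition \ref{p:main} on these components shows that $\psi_i$ is affine, and Lemma \ref{l:ordinal} then identifies $\pi_i$ on all of $\cX_i$. Covariates shared by several players are handled by conditioning, with a location and scale for each of their values.

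\section{Conclusion}

In regular binary games with correlated types and exclusion restrictions, the variation needed to identify the whole marginal distributions also makes equilibrium assumptions unnecessary for that purpose. Four rounds of iterated dominance identify payoffs and marginals, and three do not. Rationalizability and an analytic density identify the entire game. The argument uses states at which some choice probabilities are close to zero or one, and we have not studied rates of estimation. These will depend on the tails of the covariates and on the remainders in Lemma \ref{l:tail}.

\begin{thebibliography}{99}

\bibitem[Aguirregabiria and Mira(2019)]{AM} Aguirregabiria, V. and P. Mira (2019). Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. \emph{Quantitative Economics} 10, 1659--1701.

\bibitem[Aradillas-L\'opez(2020)]{AL} Aradillas-L\'opez, A. (2020). The econometrics of static games. \emph{Annual Review of Economics} 12, 135--165.

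\bibitem[Aradillas-L\'opez and Tamer(2008)]{AT} Aradillas-L\'opez, A. and E. Tamer (2008). The identification power of equilibrium in simple games. \emph{Journal of Business \& Economic Statistics} 26, 261--283.

\bibitem[Brock and Durlauf(2001)]{BD} Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68, 235--260.

\bibitem[Dekel, Fudenberg and Morris(2007)]{DFM} Dekel, E., D. Fudenberg and S. Morris (2007). Interim correlated rationalizability. \emph{Theoretical Economics} 2, 15--40.

\bibitem[de Paula and Tang(2012)]{dPT12} de Paula, \'A. and X. Tang (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. \emph{Econometrica} 80, 143--172.

\bibitem[de Paula and Tang(2020)]{dPT20} de Paula, \'A. and X. Tang (2020). Testable implications of multiple equilibria in discrete games with correlated types. arXiv:2012.00787.

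\bibitem[Grieco(2014)]{Grieco} Grieco, P. (2014). Discrete games with flexible information structures: An application to local grocery markets. \emph{RAND Journal of Economics} 45, 303--340.

\bibitem[Kashaev and Salcedo(2019)]{KS} Kashaev, N. and B. Salcedo (2019). Discerning solution concepts. arXiv:1909.09320.

\bibitem[Lewbel and Tang(2015)]{LT} Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. \emph{Journal of Econometrics} 189, 229--244.

\bibitem[Liu, Vuong and Xu(2017)]{LVX} Liu, N., Q. Vuong and H. Xu (2017). Rationalization and identification of binary games with correlated types. \emph{Journal of Econometrics} 201, 249--268. Numbering follows arXiv:1610.08909.

\bibitem[Magnolfi and Roncoroni(2023)]{MR} Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. \emph{Review of Economic Studies} 90, 2006--2041.

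\bibitem[Mason and Valentinyi(2010)]{MV} Mason, R. and \'A. Valentinyi (2010). The existence and uniqueness of monotone pure strategy equilibrium in Bayesian games. Working paper.

\bibitem[Sweeting(2009)]{Sweeting} Sweeting, A. (2009). The strategic timing incentives of commercial radio stations: An empirical analysis using multiple equilibria. \emph{RAND Journal of Economics} 40, 710--742.

\bibitem[Tamer(2003)]{Tamer} Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies} 70, 147--165.

\bibitem[Wan and Xu(2014)]{WX} Wan, Y. and H. Xu (2014). Semiparametric identification of binary decision games of incomplete information with correlated private signals. \emph{Journal of Econometrics} 182, 235--246.

\bibitem[Xiao(2018)]{Xiao} Xiao, R. (2018). Identification and estimation of incomplete information games with multiple equilibria. \emph{Journal of Econometrics} 203, 328--343.

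\bibitem[Xie(2022)]{Xie} Xie, E. (2022). Nonparametric identification of incomplete information discrete games with non-equilibrium behaviors. Bank of Canada Staff Working Paper 2022-22.

\bibitem[Xu(2014)]{Xu} Xu, H. (2014). Estimation of discrete games with correlated types. \emph{Econometrics Journal} 17, 241--270.

\end{thebibliography}

\appendix

\section{Restrictions on Choice Probabilities}

\subsection{Verification of Example \ref{e:tails}}\label{a:tails}

For a normal mixture, $B_j(w|v)=\sum_m\omega_m(v)\Phi_m(w-\mu_m-b_mv)$. Here $\Phi_m$ is a centered normal distribution function, and the weights $\omega_m$ are proportional to $e^{g_m(v)}$ with $g_m$ quadratic. The $l$th partial derivative of $\Phi_m$ is a normal density at the $l$th argument times a conditional probability. It therefore extends continuously to infinite arguments. If $b_{ml}\ne0$, it tends to zero as $|v|\to\infty$, uniformly over the $w$ in T(i). Next, $\omega_m'=\sum_n\omega_m\omega_n(g_m-g_n)'$ and $\omega_m\omega_n\le e^{-|g_m-g_n|}$, so $\omega_m'\to0$. This gives R and T(i). Conditional densities are bounded, which gives T(ii). Mills' ratio gives $\|\nabla\log H^\pm_{ij}\|=O(|v|)$, while $|\log H^\pm_{ij}|$ is of order $v^2$. This gives T(iii).

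For a $t$ distribution, $U_{-j}$ given $U_j=v$ is again $t$, with location $\mu+bv$ and a scale $s(v)$ of order $1+|v|$ whose derivative is bounded. Let $z_l=(w_l-\mu_l-b_lv)/s(v)$, and let $\tau_l$ be the marginal densities at unit scale. The contribution of the $l$th argument to $\partial_vB_j$ is at most $\tau_l(z_l)(|b_l|+|z_ls'(v)|)/s(v)$ in absolute value. This vanishes as $|z_l|\to\infty$ and is uniformly $O(1/|v|)$. Conditional densities are bounded, and $\nabla\log H_{ij}^\pm=O(1)$. Hence R and T hold. The independent logistic case is immediate.

A $C^1$ change of the density on a bounded set preserves R. For large $|v|$, it leaves the distribution given $U_j=v$ unchanged, and it multiplies $H^\pm_{ij}(u,v)$ in the relevant tail by a positive $C^1$ function of $u$. So it preserves T. \qed

\subsection{Proof of Lemma \ref{l:closed}}\label{a:closed}

We show by induction on $k<\infty$ that, for each $i$ and $u$,
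\[
R_i^k(x^n,u)\subseteq R_i^k(x,u)\quad\text{for all large }n.
\]
This is trivial for $k=0$, and it follows from round 1 if $x_i=\pm\infty$. Assume it for $k$, and let $x_i\in\cX_i$. Continuity of payoffs and Fatou's lemma show that the upper limit of the best-case payoffs at $x^n$ is at most the best-case payoff at $x$. So an action $1$ that is eliminated at $x$ in round $k+1$ is eliminated at $x^n$ for large $n$. Action $0$ is symmetric.

It follows that $\Pr(R^k(x^n,U)\not\subseteq R^k(x,U))\to0$. Changing $Y$ on this event shows that the distance from $q^n$ to the closed set $\Gamma^k(x)$ tends to zero. Finally, $\Pr(R^k(x,U)\ne R^\infty(x,U))\to0$ as $k\to\infty$. The same argument gives $\Gamma^\infty(x)=\bigcap_k\Gamma^k(x)$, which settles $k=\infty$. \qed

\subsection{Proof of Lemma \ref{l:tail}}\label{a:tail}

Write $H=H^-_{ij}$ and $\Delta=p_1-p_0$. Let $r_0,r_1\in Z_j$ be the values of $\pi_j$ when $i$ plays $0$ and $1$. Let $K$ be any compact interval containing all points within distance $1$ of the zones $Z_i(x_i)$, $x_i\in K_0$. Take $(Y,U)$ that realizes $q$. All estimates below are uniform and hold for sufficiently negative $v$.

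\emph{Round 1.} Since $\ind(U_j<\min Z_j)\le Y_j\le\ind(U_j\le\max Z_j)$, we have $v\in Z_j\subseteq[v-D,v+D]$. By T(iii), the gradient of $\log|\log H|$ tends to zero on the box $K\times[v-D-1,v+D+1]$, whose diameter is fixed. Also $h\to0$. Hence, on this box,
\begin{equation}\label{eq:box}
H=h^{1+o(1)}\le\epsilon:=h^{9/10},\qquad\|\nabla\log H\|\le|\log h|.
\end{equation}
This proves the last claim of the lemma. In all later rounds, the players other than $i$ and $j$ are known to take their assigned actions.

\emph{Round 2.} A type $u\in Z_i$ gives probability at most $H(u,v+D)\le\epsilon$ to the event $1\in R_j^1$. Her best-case and worst-case payoffs are thus within $D\epsilon$ of $p_0-u$. Types outside $Z_i$ were settled in round 1. Therefore
\begin{equation}\label{eq:round2}
R_i^2(u)=\{\ind(u\le p_0)\}\quad\text{if }|u-p_0|>D\epsilon.
\end{equation}

\emph{Round 3.} For $w\in Z_j$, define
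\begin{align*}
g(w)&=r_0+(r_1-r_0)\Pr(U_i\le p_0\mid U_j=w)-w,\\
\theta(w)&=\Pr(|U_i-p_0|\le D\epsilon\mid U_j=w).
\end{align*}
We have $g(\min Z_j)\ge0\ge g(\max Z_j)$, and $g'\le-1/2$ by T(i). Let $w^*\in Z_j$ be the zero of $g$, and put
\[
\Omega=\big\{w:R_j^3(w)\ne\{\ind(w\le w^*)\}\big\}\subseteq Z_j .
\]
By \eqref{eq:round2}, the best-case and worst-case payoffs of type $w$ are within $D\theta(w)$ of $g(w)$. So
\begin{equation}\label{eq:omega}
|w-w^*|\le2|g(w)|\le2D\theta(w)\quad\text{for }w\in\Omega .
\end{equation}
By T(ii), $\theta=O(\epsilon)$. Thus $\Omega$ lies within $O(\epsilon)$ of $w^*$. So does $v$, because $Y_j\in R_j^3(U_j)$ and $\E Y_j=F_j(v)$. Hence, for a constant $c$,
\begin{equation}\label{eq:round3}
R_j^3(w)=\{\ind(w\le v)\}\quad\text{if }|w-v|>c\epsilon.
\end{equation}

\emph{Round 4.} Let $|u-p_0|\le D\epsilon$. By \eqref{eq:round3}, the best-case and worst-case payoffs of type $u$ both have the form $p_0+\Delta\sigma-u$, with $H(u,v-c\epsilon)\le\sigma\le H(u,v+c\epsilon)$. By \eqref{eq:box},
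\[
\sigma=h\exp\big(O(\epsilon|\log h|)\big)=h+o(h).
\]
Together with \eqref{eq:round2} and $|\Delta h|\le D\epsilon$, this shows that $Y_i=\ind(U_i\le p_0+\Delta h)$ unless $U_i$ lies in an interval of length $o(h)$. Equation \eqref{eq:marg} follows from uniform continuity of $f_i$ on $K$.

\emph{The joint probability.} For $w\in Z_j$, \eqref{eq:box} gives
\[
\theta(w)f_j(w)=\int_{|u-p_0|\le D\epsilon}f_i(u)\,\partial_wH(u,w)\,du=O(\epsilon^2|\log h|).
\]
By \eqref{eq:omega}, it follows that $f_j(w)=O(\epsilon^2|\log h|)/|w-w^*|$ on $\Omega\setminus\{w^*\}$. Splitting $\Omega$ at distance $h^2$ from $w^*$, we get
\[
\Pr(U_j\in\Omega)\le2h^2\sup f_j+O(\epsilon^2|\log h|)\int_{h^2}^D\frac{dr}r=O(h^{3/2}).
\]
Thus $Y_j$ differs from $\ind(U_j\le w^*)$ with probability $O(h^{3/2})$. Taking means gives $|F_j(v)-F_j(w^*)|=O(h^{3/2})$, so $Y_j$ also differs from $\ind(U_j\le v)$ with probability $O(h^{3/2})$. Finally, by \eqref{eq:round2},
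\[
|\E Y_iY_j-F_{ij}(p_0,v)|\le\Pr\big(Y_j\ne\ind(U_j\le v)\big)+\Pr\big(|U_i-p_0|\le D\epsilon,\ U_j\le v\big).
\]
The last term is $O(\epsilon^2)$ by \eqref{eq:box}. This proves \eqref{eq:joint}. \qed

\subsection{Proof of Lemma \ref{l:unique}}\label{a:unique}

We move the players into the tail one at a time, and then use a contraction argument of a standard kind \citep[cf.][]{MV}. Let $D$ bound the zones of both structures.

\emph{Choice of $O$.} Given $t_1,\dots,t_m$ and one of the structures, let $W_l$ be the closed interval with center $F_l^{-1}(t_l)$ and radius $D+1$. Let $\eta_m$ be the supremum of $|\partial_vB_i(w|v)|$ over $i\le m$, $v\in W_i$, and vectors $w$ with $w_l\in W_l\cup\{+\infty\}$ for $l\le m$ and $w_l=+\infty$ for $l>m$. Let $\rho_m$ be the spectral radius of the $m\times m$ matrix $L$ with
\[
L_{ii}=0,\qquad L_{il}=\sup\{f_{l|i}(w|v):v\in W_i,\ w\in W_l\}\quad(l\neq i).
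\]
Then $\eta_1=\rho_1=0$. Fix $t_1,\dots,t_m$ and let $t_{m+1}\to0$.

The new terms in $\eta_{m+1}$ with $i=m+1$ vanish in the limit by T(i). Those with $i\le m$ and $w_{m+1}\in W_{m+1}$ vanish too, since $\partial_vB_i$ is uniformly continuous on $[-\infty,\infty]^{I-1}\times W_i$ and is zero at $w_{m+1}=-\infty$. So $\eta_{m+1}\to\eta_m$. The new row of $L$ stays bounded by T(ii). The new column tends to zero, since T(iii) gives $f_{l|i}=o(H^-_{il}|\log H^-_{il}|)$. The characteristic polynomial in $\lambda$ therefore converges to $\lambda$ times the previous one, and $\rho_{m+1}\to\rho_m$.

We can thus choose $t_1,\dots,t_I$ successively so that, in both structures,
\[
\eta_I<4^{-I}/D,\qquad\rho_I<1/(4D).
\]
Let $O$ be a neighborhood of this point on which all quantiles of both structures move by less than $1$. Under the hypothesis of the lemma, $Z_i\subseteq W_i$ for all $i$.

\emph{Contraction.} The map $u\mapsto(e_i(u_i,u)+u_i)_i$ is continuous and takes values in $\prod_iZ_i$. By Brouwer's theorem \eqref{eq:indiff} has a solution, and every solution lies in $\prod_iZ_i$. Let $u^*$ be any solution.

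Against $u^*$, the conditional probability of each of the $2^{I-1}$ rival profiles is a signed sum of at most $2^{I-1}$ values $B_i(w|v)$ with $w_l\in\{u_l^*,+\infty\}$. These probabilities sum to one, and the payoffs differ by at most $D$. So $|\partial_ve_i(v,u^*)+1|\le4^{I-1}D\eta_I\le1/2$ on $Z_i$.

For $k\ge1$, let $\Omega_i^k\subseteq Z_i$ be the set of $v$ with $R_i^k(x,v)\ne\{\ind(v\le u_i^*)\}$. Let $d_i^k=\sup_{v\in\Omega_i^k}|v-u_i^*|$, with $\sup\emptyset=0$. As in \eqref{eq:omega}, every $v\in\Omega_i^{k+1}$ satisfies
\[
\tfrac12|v-u_i^*|\le|e_i(v,u^*)|\le D\sum_{l\ne i}\Pr(U_l\in\Omega_l^k\mid U_i=v)\le2D\sum_lL_{il}d_l^k .
\]
Thus $d^{k+1}\le4DLd^k$ coordinatewise, and $d^k\to0$. This gives the stated form of $R^\infty$, which in turn determines $u^*$. \qed

\section{Identification}

\subsection{Proof of Lemma \ref{l:ordinal}}\label{a:ordinal}

The states at which $F_{Y|X=x}\in\Gamma^k(x)\cap\tilde\Gamma^k(x)$ have probability one, so they are dense in the support of $X$. By full range and assumption P, any extended state $x$ is the limit under $S$ of a sequence $x^n$ of such states.

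If $x_l=-\infty$, round 1 gives
\[
\tilde F_l(\min\tilde Z_l(x_l^n))\le\E(Y_l|X=x^n)\le F_l(\max Z_l(x_l^n))\to0 .
\]
The zones of $\tilde S$ have bounded length, so $x_l^n\to-\infty$ under $\tilde S$ as well. The case $x_l=+\infty$ is symmetric. By Lemma \ref{l:closed}, any limit point of $F_{Y|X=x^n}$ lies in $\Gamma^k(x)\cap\tilde\Gamma^k(x)$.

Now give all rivals of $i$ infinite states that correspond to a profile $a$. Round 2 forces $Y_i=\ind(U_i\le\pi_i(a,x_i))$ almost surely, and likewise under $\tilde S$. A common outcome then yields $F_i(\pi_i(a,x_i))=\tilde F_i(\tilde\pi_i(a,x_i))$. \qed

\subsection{Proof of Proposition \ref{p:three}}\label{a:three}

Let $\psi_1(u)=u+\epsilon e^{-u^2}$, $\psi_2(u)=u$ and $\tilde S=\psi(S)$. For small $\epsilon>0$ we have $\tilde S\in\cM$ and
\begin{equation}\label{eq:small}
\sup_{[x_1,x_1+1]}|\log\psi_1'|\le\tfrac14\big(\Lambda(x_1+1)-\Lambda(x_1)\big)\quad\text{for all }x_1\in\R,
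\end{equation}
because the right side is of order $e^{-|x_1|}$.

Fix $x$. Against a rival who plays $1$ with probability $\sigma$, the best response of $i$ under $S$ is the threshold strategy that plays $1$ with probability $b_i(\sigma)=\Lambda(x_i+\sigma)$. By independence, a threshold strategy survives $k$ rounds if its probability lies in $J_i^k$, where $J_i^0=[0,1]$ and $J_i^{k+1}=b_i(J_j^k)$. Under $\tilde S$ the same holds with $\tilde b_2=b_2$ and $\tilde b_1=b_1\circ g^{-1}$, where
\[
g(\sigma)=\frac{\psi_1(x_1+\sigma)-\psi_1(x_1)}{\psi_1(x_1+1)-\psi_1(x_1)}
\]
is an increasing bijection of $[0,1]$. Hence $J_1^1=\tilde J_1^1$, and
\[
J_2^2=\tilde J_2^2=\big[\Lambda(x_2+\Lambda(x_1)),\ \Lambda(x_2+\Lambda(x_1+1))\big].
\]

Let $\sigma=\Lambda\big(x_2+\frac12\Lambda(x_1)+\frac12\Lambda(x_1+1)\big)$, the midpoint of this interval on the logit scale. By the mean value theorem,
\[
\Lambda^{-1}(g(\sigma))-\Lambda^{-1}(\sigma)=\log\psi_1'(\xi)-\log\psi_1'(\xi')
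\]
for some $\xi,\xi'\in[x_1,x_1+1]$. By \eqref{eq:small}, $g(\sigma)\in\tilde J_2^2$. Therefore $\alpha_1:=b_1(\sigma)=\tilde b_1(g(\sigma))$ lies in $J_1^3\cap\tilde J_1^3$. Also $\alpha_2:=b_2(\alpha_1)$ lies in $J_2^4\cap\tilde J_2^4\subseteq J_2^3\cap\tilde J_2^3$. Both structures thus generate, at level $3$, independent choices with probabilities $\alpha_1(x)$ and $\alpha_2(x)$. But $\psi_1$ is not affine. \qed

\subsection{Proof of Lemma \ref{l:tangent}}\label{a:tangent}

By Lemma \ref{l:ordinal}, the payoffs of $i$ in the pair game under $\tilde S$ are $\psi_i(p_0)$ and $\psi_i(p_1)$. Define
\[
\kappa(x_i)=\psi_i'(p_0)\Big/\int_0^1\psi_i'\big(p_0+s(p_1-p_0)\big)\,ds .
\]
This function is continuous and positive, and it equals $1$ where $p_0=p_1$. The first equality in \eqref{eq:bitangent} says that $\kappa\equiv1$.

\emph{Step 1: for all $x_i$ and $v\in\R$, there are $x_j$ and $q\in\Gamma^4(x_i,x_j)\cap\tilde\Gamma^4(x_i,x_j)$ with $q(Y_j=1)=F_j(v)$.} Consider the set of $x_j\in\cX_j$ at which some common outcome has $q(Y_j=1)\le F_j(v)$, and the set at which some common outcome has $q(Y_j=1)\ge F_j(v)$. They cover $\cX_j$ by Lemma \ref{l:ordinal}, are closed by Lemma \ref{l:closed}, and are nonempty by full range. Since $\cX_j$ is connected, they intersect. At a point of the intersection, take a convex combination of the two outcomes.

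\emph{Step 2: comparison of beliefs.} Put $H=H^-_{ij}$ and $G(u,v)=\tilde H^-_{ij}(\psi_i(u),\psi_j(v))$. Let $K_0\subseteq\cX_i$ be a compact set on which $p_0\ne p_1$. Apply \eqref{eq:marg} under both structures to the outcome from Step 1. Since $\tilde f_i(\psi_i(u))=f_i(u)/\psi_i'(u)$, we obtain
\[
(p_1-p_0)H(p_0,v)(1+o(1))=\frac{\psi_i(p_1)-\psi_i(p_0)}{\psi_i'(p_0)}\,G(p_0,v)(1+o(1)).
\]
That is,
\begin{equation}\label{eq:ratio}
G(p_0,v)/H(p_0,v)\to\kappa(x_i)\quad\text{as }v\to-\infty,\text{ uniformly on }K_0 .
\end{equation}
Next, $F_{ij}(p,v)=\int_{-\infty}^pH(u,v)f_i(u)\,du$, and $\tilde F_{ij}(\psi_i(p),\psi_j(v))$ is the same integral with $G$ in place of $H$. Applying \eqref{eq:joint} under both structures and using \eqref{eq:ratio}, we get
\begin{equation}\label{eq:integral}
\int_{-\infty}^{p_0}\big(G(u,v)-H(u,v)\big)f_i(u)\,du=O\big(H(p_0,v)^{3/2}\big)\quad\text{on }K_0 .
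\end{equation}

\emph{Step 3: $\kappa\equiv1$.} Suppose $\kappa(x_i)\ne1$. Take a path $x_i(s)$, $0\le s\le1$, that starts at $x_i$ and along which $p_0$ is not constant. Let $s_0<1$ be the largest $s$ such that $p_0$ is constant on $[0,s]$. The left side of \eqref{eq:ratio} depends on the state only through $p_0$. So on $[0,s_0]$ the function $\kappa$ takes only the values $\kappa(x_i)$ and $1$. By continuity, $\kappa(x_i(s_0))=\kappa(x_i)$.

Choose $s_1>s_0$ and $\eta>0$ such that $\kappa-1$ has constant sign and $|\kappa-1|\ge2\eta$ on $K_0=x_i([s_0,s_1])$. Then $p_0\ne p_1$ on $K_0$, and $p_0(K_0)$ is an interval $[b,c]$ with $b<c$. By \eqref{eq:ratio} and the last claim of Lemma \ref{l:tail},
\[
\Big|\int_b^c(G-H)f_i\,du\Big|\ge\eta\int_b^cHf_i\,du=H(b,v)^{1+o(1)}
\]
as $v\to-\infty$. By \eqref{eq:integral} at $p_0=b$ and $p_0=c$, the left side is at most $H(b,v)^{3/2+o(1)}$. This is a contradiction, since $H(b,v)\to0$.

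For the second equality, relabel the actions of $j$ in both structures, replacing $(Y_j,U_j,\pi_j)$ by $(1-Y_j,-U_j,-\pi_j)$. This preserves \eqref{eq:R} and the assumptions, and it exchanges $p_0$ and $p_1$. \qed

\subsection{Proof of Lemma \ref{l:slide}}\label{a:slide}

Write $\Delta=p_1-p_0$, and assume $\Delta(0)\ne0$, since otherwise there is nothing to prove. Let $\tau$ be the first zero of $\Delta$, or $\tau=1$ if there is none. On $[0,\tau]$, put $m(s)=\psi_i'(p_0(s))=\psi_i'(p_1(s))$.

Let $J\subset[0,\tau)$ be a compact interval, and let $s,t\in J$. For $a\in\{0,1\}$, every point between $p_a(s)$ and $p_a(t)$ equals $p_a(r)$ for some $r\in J$. The mean value theorem therefore gives
\[
\big|\psi_i(p_a(t))-\psi_i(p_a(s))-m(s)(p_a(t)-p_a(s))\big|\le\osc_Jm\cdot\osc_Jp_a,
\]
where $\osc_J$ denotes maximum minus minimum on $J$. Subtract the expression for $a=0$ from that for $a=1$. By \eqref{eq:bitangent}, the difference is $(m(t)-m(s))\Delta(t)$. Maximizing over $s$ and $t$ yields
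\[
\osc_Jm\cdot\min_J|\Delta|\le\osc_Jm\cdot(\osc_Jp_0+\osc_Jp_1).
\]
If $J$ is a small enough neighborhood of a point of $[0,\tau)$, this forces $\osc_Jm=0$. So $m$ is constant on $[0,\tau]$, and $\psi_i'$ is constant on $p_0([0,\tau])\cup p_1([0,\tau])$.

This union contains the segment between $p_0(0)$ and $p_1(0)$. Indeed, if $\Delta(\tau)=0$, the union is an interval. Otherwise $\tau=1$, and the path that starts lower crosses the whole segment. \qed

\subsection{Proof of Propositions \ref{p:set} and \ref{p:main}}\label{a:main}

Consider part (i) of Proposition \ref{p:set}. Both structures generate the data at level $4$, and $\tilde\pi_i=\psi_i\circ\pi_i$ by Lemma \ref{l:ordinal}. Fix $x_i$, and join it by a path to a state whose zone lies entirely above $Z_i(x_i)$. Any two rival profiles $a$ and $a'$ that differ in one coordinate define a pair game. By Lemmas \ref{l:tangent} and \ref{l:slide}, $\psi_i'$ is constant between $\pi_i(a,x_i)$ and $\pi_i(a',x_i)$. These finitely many segments cover $Z_i(x_i)$, since one can pass from a minimizing to a maximizing profile one coordinate at a time. The continuous function $\psi_i'$ thus takes finitely many values on the zone, and so it is constant there.

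For part (ii), let $M$ be the maximum or the minimum inside an expectation in \eqref{eq:R}. It takes values in $Z_i(x_i)$, where $\psi_i$ is affine. Hence
\[
\E[\psi_i(M)\mid U_i=u]-\psi_i(u)=\psi_i\big(\E[M\mid U_i=u]\big)-\psi_i(u),
\]
which has the sign of $\E[M\mid U_i=u]-u$. By induction, type $\psi_i(u)$ under $\psi(S)$ has the same surviving actions in every round as type $u$ under $S$. So the two structures have the same sets $\Gamma^k(x)$.

We turn to Proposition \ref{p:main}. Under assumption V, payoffs have full range, and part (i) shows that $\psi_i'$ is constant on each component of the open set $\R\setminus N_i$. There are at most countably many components, and $N_i$ is at most countable. So the continuous function $\psi_i'$ takes at most countably many values, and it is constant.

Conversely, suppose the closed set $N_i$ is uncountable. It then contains a Cantor set, and so it carries a nonatomic probability measure $\nu$. Let $\psi_i'(u)=1+\nu((-\infty,u])$, and let the other $\psi_j$ be the identity. The function $\psi_i'$ is continuous, nonconstant and between $1$ and $2$. It is constant on each zone, because $\nu$ gives no mass to a zone. So $\psi(S)\in\cM$ generates the data by part (ii), although $\psi_i$ is not affine. \qed

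\subsection{Proof of Proposition \ref{p:joint}}\label{a:joint}

Let $O$ be given by Lemma \ref{l:unique}. Take $t\in O$ and put $u_i=F_i^{-1}(t_i)$. For this $u$, the $i$th equation in \eqref{eq:indiff} involves the state only through $x_i$. Its left side is continuous in $x_i$ and unbounded in both directions. By connectedness it has a solution $x_i$, and then $u_i\in Z_i(x_i)$. Lemma \ref{l:ordinal} gives $\tilde F_i^{-1}(t_i)=\psi_i(u_i)\in\tilde Z_i(x_i)$.

By Lemma \ref{l:unique}, each of $\Gamma^\infty(x)$ and $\tilde\Gamma^\infty(x)$ consists of one outcome, which is produced by thresholds. By Lemma \ref{l:ordinal}, the two outcomes are equal. Under $S$ the thresholds are $u$, so the marginal choice probabilities are $t$. The probability that everyone plays $1$ is then both $C(t)$ and $\tilde C(t)$.

By Proposition \ref{p:main}, each $\psi_i$ is affine. If the two densities are analytic, then $(\psi_i(U_i))_i$ has an analytic density. Its distribution function agrees with $\tilde F$ on a nonempty open set, so its density agrees with that of $\tilde F$ on that set. By the identity theorem, they agree on $\R^I$. \qed

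\section{Extensions}

\subsection{Proof of Proposition \ref{p:local}}\label{a:local}

We construct a game with $\pi_i(a_j,x_i)=a_j$ and four monotone equilibria whose outcomes contain $q$ in the interior of their convex hull.

Let $m_i=q(Y_i=1)$ and $\theta_0=q(1,1)-m_1m_2$. Given $\delta>0$, choose smooth functions $b_i:[0,1]\to[0,1]$ that vanish near $0$ and $1$, equal $1$ on an open interval $J_i\ni m_i$, and satisfy
\[
-\frac{1+\delta}{1-m_i}\le b_i'\le\frac{1+\delta}{m_i}.
\]
Put $C(s,t)=st+\theta b_1(s)b_2(t)$. Its mixed derivative $1+\theta b_1'b_2'$ is bilinear in $(b_1',b_2')$. For $\delta=0$ and $\theta=\theta_0$, its values at the four corners of the above bounds are
\[
\frac{q(a_1,a_2)}{q(Y_1=a_1)\,q(Y_2=a_2)}>0 .
\]
We can thus fix $\delta$ and the $b_i$ so that $C$ is a copula with positive density for all $\theta$ near $\theta_0$.

For $n\in\{-2,-1,1,2\}$ and small $\epsilon>0$, let
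\[
s_n=m_1+\epsilon n\in J_1,\qquad t_n=m_2+\epsilon n^3\in J_2,\qquad\theta=\theta_0-\tfrac{17}2\epsilon^2 .
\]
Both $s_n$ and $t_n$ increase in $n$. We can therefore choose smooth quantile functions $Q_i$ with positive derivatives such that $Q_1(s_n)=t_n$ and $Q_2(t_n)=s_n$. By making them steep beyond these points, we also arrange that $Q_i\notin[0,1]$ outside $J_i$ and that $Q_i'\ge|\theta b_i''|$. We take them logistic near $0$ and $1$. Extreme types are then independent of the rival's type, so the structure is in $\cM$.

Against a threshold of rank $t$, the type of player 1 with rank $s$ gets
\[
t+\theta b_1'(s)b_2(t)-Q_1(s)
\]
from action $1$. This is weakly decreasing in $s$, as assumption M of LVX requires, and it is zero at $(s_n,t_n)$. The same holds for player 2. So each $(s_n,t_n)$ defines a monotone pure strategy BNE.

In the coordinates $(\E Y_1,\E Y_2,\E Y_1Y_2)$, the outcomes are $(s_n,t_n,s_nt_n+\theta)$. They are an invertible affine image of the four points $(n,n^3,n^4)$, which are affinely independent. Their average is $(m_1,m_2,m_1m_2+\theta_0)$, which is $q$. Their convex hull is therefore a neighborhood of $q$.

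For negative effects, apply the construction after relabeling the actions of player 2, and then undo the relabeling. This reverses the sign of both strategic effects. Intersect the two neighborhoods. \qed

\subsection{Proof of Proposition \ref{p:single}}\label{a:single}

Let $S$ and $\tilde S$ be two such structures, with $S$ satisfying assumption V. Put $\alpha(x)=\E(Y|X=x)$. As in LVX, the probability that everyone plays $1$ equals both $C(\alpha(x))$ and $\tilde C(\alpha(x))$ for almost every $x$. Full support and continuity give $C=\tilde C$.

The thresholds satisfy $\tilde u_i^*=\psi_i(u_i^*)$. So the marginal type of player $i$ has the same belief $\sigma$ about the rivals' actions under both structures. By indifference and Lemma \ref{l:ordinal}, at almost every $x$,
\[
\psi_i\Big(\sum_a\sigma(a)\pi_i(a,x_i)\Big)=\sum_a\sigma(a)\,\psi_i(\pi_i(a,x_i)).
\]
Approach a state $(x_i,x_j)$ of a pair game through such states. Pass to a subsequence along which $(u_i^*,u_j^*)$ converges to some $(u_i,u_j)\in Z_i(x_i)\times Z_j(x_j)$. In the limit,
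\[
\psi_i\big(p_0+s(p_1-p_0)\big)=\psi_i(p_0)+s\big(\psi_i(p_1)-\psi_i(p_0)\big),
\]
where $s=H^-_{ij}(u_i,u_j)\in(0,1)$. As $x_j\to-\infty$ we have $s\to0$, and as $x_j\to+\infty$ we have $s\to1$. Taking difference quotients at the two ends gives \eqref{eq:bitangent}. The argument of Appendix \ref{a:main} uses assumption T only through \eqref{eq:bitangent}, so each $\psi_i$ is affine. \qed

\end{document}
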